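# Tight Bounds for Task-aware Privacy Preservation: Laplace Noise Uses Only Half of the Privacy Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In task-aware local differential privacy (LDP), a user encodes a record and perturbs it with Laplace noise, and a decoder estimates the output of a task. Cheng, Tang and Chinchali bounded the optimal mean-squared error (MSE) when the task, encoder and decoder are linear. Their lower and upper bounds can be arbitrarily far apart, and they treated nonlinear models only by gradient descent. We give matching bounds without linearity. If the task output has dimension $d$, the best loss over all encoders and decoders with Laplace noise is $e^{-\epsilon/(d+2)+o(\epsilon)}$ as the budget $\epsilon$ grows. The best loss over all $\epsilon$-LDP mechanisms is $\Theta(e^{-2\epsilon/(d+2)})$, so Laplace noise forfeits exactly half of the exponent. We also determine the latter optimum within a factor of $9$ for every bounded task, distribution and budget, and find its exact leading constant for continuous positive densities.

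## 1 Introduction

Local differential privacy protects each record before it leaves its owner. When the record is collected for a known task, the mechanism can be designed for that task. Cheng et al. (2022) formalized this with an encoder, Laplace noise and a decoder. Their main theorem (Theorem 4.7) concerns the linear model. It places the optimal loss between the optima for two concentric balls, one inside the convex hull of the whitened domain and one containing it.

The ratio of these bounds is unbounded, even in dimension one. The theorem also leaves open how much a nonlinear encoder can gain, and what is lost by insisting on Laplace noise. The last two questions matter most at large budgets, and the experiments of Cheng et al. go up to $\epsilon=100$.

**Contributions.** First, we replace the balls in the linear theorem by ellipsoids, which bounds its gap by the data dimension (Section 4.1). Second, for arbitrary tasks, we give bounds on the optimal $\epsilon$-LDP loss whose ratio is $9$ (Section 4.2). Third, as our main result, we find the exact exponent of the optimal loss with Laplace noise and unrestricted encoders and decoders (Section 4.3). Proofs are collected in the Appendix.

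**Related Work.**
1) <u>Optimal LDP mechanisms.</u> For scalar, finitely supported priors, randomized response on bins is exactly optimal (Ghazi et al., 2023). That result uses the order of the real line. For general finite alphabets, the optimum is a linear program of exponential size (Kairouz et al., 2016), which symmetry can simplify (Nam et al., 2026). Asi et al. (2022) solve the unbiased problem on the sphere, and Asoodeh et al. (2021) give lower bounds on private Bayes risk. Our factor-$9$ bound needs no order, symmetry or finiteness.

2) <u>Suboptimality of Laplace noise.</u> Staircase noise beats Laplace noise added to a *given* query, and has MSE of order $e^{-2\epsilon/3}$ in one dimension (Geng & Viswanath, 2016). We instead optimize over the query to which Laplace noise is added. We know of no earlier matching lower bound for this problem. Our upper bound uses the standard one-hot encoding with Laplace noise (Wang et al., 2017).

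3) <u>Techniques.</u> Enclosing ellipsoids are a standard tool in privacy (Nikolov et al., 2013). The radii and greedy rule of Section 4.2 adapt those of Mettu & Plaxton (2003) for facility location, and Bădoiu et al. (2005) showed that the sum of such radii estimates the facility location cost. Proposition 4.5 is a private analogue of the quantization formula of Zador (1982). Section 4.3 is in the spirit of the straight-line bound of Shannon et al. (1967), and uses the known device of conditioning to reduce covariance (see Eldan, 2020). Its main new ingredient is Lemma 4.6.

## 2 Background and Motivating Example

### 2.1 Background

**$\epsilon$-LDP.** A mechanism $\mathcal M$ on $\mathcal X$, with a standard Borel output space, is $\epsilon$-LDP if $\Pr[\mathcal M(x)\in S]\le e^\epsilon\Pr[\mathcal M(x')\in S]$ for all inputs $x,x'$ and events $S$.

**Laplace Mechanism.** Throughout, $W$ has independent coordinates with density $e^{-|w|}/2$. After rescaling the latent representation, the Laplace mechanism releases
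$$\phi(x)+W,\qquad \phi:\mathcal X\to\mathbb R^Z,\qquad \sup_{x,x'}\|\phi(x)-\phi(x')\|_1\le\epsilon. \tag{1}$$
We write $p_x$ for the density of $\phi(x)+W$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

### 2.2 Motivating Example

Suppose the task is to recover a uniform point of $[0,1]$. The best linear design has loss $2/(24+\epsilon^2)$. Splitting the interval into bins and adding Laplace noise to the one-hot vector of the bin gives $e^{-\epsilon/3}$, up to a polynomial factor. Randomized response on the bins gives $O(e^{-2\epsilon/3})$.

One might hope that an error-correcting code or a trained network would close the gap between the last two rates. Theorem 4.9 shows that no encoder improves the exponent $1/3$.

## 3 Problem Formulation

Let $x\sim\mathcal D_x$ and $y=f(x)\in\mathbb R^m$, where $f$ is measurable and $\mathcal Y=f(\mathcal X)$ is compact. Set $V(c)=\mathbb E\|y-c\|^2$, and assume that the variance $V=V(\mathbb Ey)$ is positive. A decoder maps the private report to $\hat y\in\mathbb R^m$ and incurs loss $\mathbb E\|\hat y-y\|^2$. We study

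- $\mathcal L_{\rm Lap}(\epsilon)$, the infimum over all $Z$, all measurable encoders in (1) and all decoders;
- $\mathcal L_{\rm LDP}(\epsilon)$, the infimum over all $\epsilon$-LDP mechanisms and all decoders.

Cheng et al. require $\hat y=f(\hat x)$. Our lower bounds apply unchanged under this requirement. Projecting $\hat y$ onto $\mathcal Y$ meets it at the cost of a factor of at most $4$ in the upper bounds. For linear $f$, projecting onto its range costs nothing.

**Benchmark.** For linear $f$, let $\mathcal L_{\rm lin}$ be the optimum over affine encoders and decoders with Laplace noise. Then $\mathcal L_{\rm LDP}\le\mathcal L_{\rm Lap}\le\mathcal L_{\rm lin}$.

## 4 Analysis

We enlarge the class of designs from linear maps to all mechanisms, and then isolate the cost of Laplace noise.

### 4.1 Linear Model with MSE Task Loss

Following Cheng et al., write $y-\mathbb Ey=Ph$, where the whitened record $h\in\mathbb R^n$ has mean zero and identity covariance. Let $\mathcal S$ be the convex hull of its compact domain, and let $\mathcal K=(\mathcal S-\mathcal S)/2$. For $A\succ0$, put $\mathcal E_A=\{A^{1/2}u:\|u\|\le1\}$ and
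$$F(A)=\min\left\{\operatorname{Tr}\big(P^\top P(I+\epsilon^2M/8)^{-1}\big):M\succeq0,\ \operatorname{Tr}(AM)\le1\right\}.$$

**Proposition 4.1 (Ellipsoidal bounds).** *If $\mathcal E_{A_1}\subseteq\mathcal K\subseteq\mathcal E_{A_2}$, then $F(A_1)\le\mathcal L_{\rm lin}\le F(A_2)$. The ellipsoids can always be chosen so that $F(A_2)\le nF(A_1)$.*

Theorem 4.7 of Cheng et al. is the case $A_1=r_{\min}^2I$, $A_2=r_{\max}^2I$. In particular, $\mathcal L_{\rm lin}=\Theta(\epsilon^{-2})$ as $\epsilon\to\infty$.

### 4.2 General Tasks and Mechanisms

We replace the two global radii by a radius at each point. The **local radius** $r_\epsilon(c)$ is the unique $r>0$ satisfying
$$V(c)=r^2+(e^\epsilon-1)\,\mathbb E\big(r^2-\|y-c\|^2\big)_+. \tag{2}$$
Thus $r_\epsilon(c)^2$ is an expectile of $\|y-c\|^2$ (Newey & Powell, 1987). Define
$$\mathcal R(\epsilon)=\tfrac12\,\mathbb E\,r_\epsilon(y)^2.$$

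**Lemma 4.2 (Posterior risk).** *For almost every report $z$ of an $\epsilon$-LDP mechanism, $\mathbb E[\|y-c\|^2\mid z]\ge r_\epsilon(c)^2$ for all $c$.*

**Lemma 4.3 (Greedy codebook).** *There is a finite set $\mathcal C\subset\mathbb R^m$ with*
$$\mathbb E\operatorname{dist}(y,\mathcal C)^2+e^{-\epsilon}\sum_{c\in\mathcal C}V(c)\le9\,\mathcal R(\epsilon).$$

**Theorem 4.4 (Lower and upper bounds for every task and budget).** *Let $\epsilon>0$ and $\epsilon'=\epsilon/2-\log(1/2+\epsilon/8)$. Then*
$$\mathcal R(\epsilon)\le\mathcal L_{\rm LDP}(\epsilon)\le9\,\mathcal R(\epsilon),\qquad \mathcal R(\epsilon)\le\mathcal L_{\rm Lap}(\epsilon)\le9\,\mathcal R(\epsilon').$$
*Quantization followed by randomized response achieves the first upper bound.*

For densities, the constant can be found exactly. Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$.

**Proposition 4.5 (Exact leading constant).** *Suppose $y\in\mathbb R^d$ has a density $\pi$ whose restriction to $\mathcal Y$ is continuous and positive. Then*
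$$\lim_{\epsilon\to\infty}e^{\frac{2\epsilon}{d+2}}\mathcal L_{\rm LDP}(\epsilon)=\Big(\frac{d+2}{2\omega_d}\Big)^{\frac2{d+2}}\int_{\mathcal Y}V(c)^{\frac2{d+2}}\pi(c)^{\frac d{d+2}}\,dc.$$

### 4.3 General Encoders with Laplace Noise

**Contents.** We show that the drop from $\epsilon$ to about $\epsilon/2$ in Theorem 4.4 is unavoidable. Lemma 4.6 treats one latent coordinate, Lemma 4.8 combines the coordinates, and Theorem 4.9 bounds the loss.

**Detailed Analysis.** Given two independent records, we construct an artificial report that is plausible under both. Knowing either record, one can extract from it a genuine report of the other. The report is an invertible function of $\phi(x)+\phi(x')+W$.

For an increasing piecewise linear bijection $\psi$ of $\mathbb R$, put
$$\Lambda(u,u',w)=|\psi(u+u'+w)-u|-|w|-\log\psi'(u+u'+w).$$
This is the log-likelihood ratio of the law of $\psi(u+u'+W)$ to the law of $u+W$, evaluated at $\psi(u+u'+w)$. Its mean $D(u,u')=\mathbb E\Lambda(u,u',W)\ge0$ is their Kullback–Leibler divergence.

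**Lemma 4.6 (Superposition at half the distance).** *Let $U,U'$ be i.i.d. bounded real random variables. There is a $\psi$ such that:*

*(a) $\mathbb ED(U,U')\le\frac12\mathbb E|U-U'|$;*

*(b) $\mathbb E\operatorname{Var}_W\Lambda(U,U',W)\le C_0\,\mathbb E|U-U'|$, where $C_0$ is universal;*

*(c) $\int\big(\partial_uD(u,u')-\partial_uD(u,u'')\big)^2du\le14|u'-u''|$ for all $u',u''$.*

**Corollary 4.7 (Information in a Laplace report).** *For every encoder in (1) and every input distribution, $I(x;\phi(x)+W)\le\epsilon/2$. The constant $1/2$ cannot be lowered.*

By comparison, randomized response can carry $(1-o(1))\epsilon$ nats. Corollary 4.7 alone does not give the sharp loss exponent, because rare large errors matter. We need both likelihood ratios to be small on the same event.

**Lemma 4.8 (Simultaneous plausibility).** *For each $\zeta\in(0,1)$ there are $\beta,C_\zeta,\epsilon_0>0$ with the following property. Let $\epsilon\ge\epsilon_0$, let $\phi$ satisfy (1), and let $\mu$ be a probability measure on $\mathcal X$. Then there are a probability measure $\nu\le C_\zeta\mu$ and a homeomorphism $\Psi$ of $\mathbb R^Z$ such that*
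$$\Pr\Big[q_{x,x'}(R)\le e^{(1/2+3\zeta)\epsilon}\min\{p_x(R),p_{x'}(R)\}\Big]\ge\beta/2.$$
*Here $x,x'\sim\nu$ and $W$ are independent, $R=\Psi(\phi(x)+\phi(x')+W)$, and $q_{x,x'}$ is the density of $R$ given $x,x'$.*

Say that the task output has **dimension $d>0$** if, for some constant $C$:

1. some probability measure $\mu\le C\mathcal D_x$ satisfies $\mu(\|y-c\|\le s)\le Cs^d$ for all $c$ and $s$;
2. $\mathcal Y$ can be covered by $Cs^{-d}$ balls of radius $s$, for all $0<s\le1$.

This holds with $d=m$ whenever the law of $y$ has a nonzero absolutely continuous part. It also holds for densities on compact smooth $d$-dimensional manifolds.

**Theorem 4.9 (Optimal loss with the Laplace mechanism).** *If the task output has dimension $d$, then as $\epsilon\to\infty$,*
$$e^{-\frac{\epsilon}{d+2}-o(\epsilon)}\le\mathcal L_{\rm Lap}(\epsilon)\le O\Big(\epsilon^{\frac2{d+2}}e^{-\frac{\epsilon}{d+2}}\Big),\qquad \mathcal L_{\rm LDP}(\epsilon)=\Theta\Big(e^{-\frac{2\epsilon}{d+2}}\Big).$$
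*The lower bounds need only condition 1.*

Consequently, as the target loss tends to zero, the best encoder with Laplace noise needs $2+o(1)$ times the budget of the best mechanism.

## 5 Evaluation

We compare the bounds analytically.

**A Skewed Attribute.** Let $y=x\in\{0,1\}$ with $\Pr[x=1]=\alpha\to0$, and fix $\epsilon$. The lower and upper bounds of Cheng et al. have orders $\alpha^2$ and $\alpha$. Proposition 4.1 is exact here, since $n=1$. Moreover,
$$\mathcal R(\epsilon)=\frac{\alpha(1-\alpha)}2\left(\frac1{\alpha+(1-\alpha)e^\epsilon}+\frac1{1-\alpha+\alpha e^\epsilon}\right)=\Theta(\alpha),$$
so order $\alpha$ is necessary for every mechanism.

**Large Budgets.** For a linear task whose output has dimension $d$, the three optima separate.

| Design class | Optimal loss |
|---|---|
| Linear encoder and decoder, Laplace noise | $\Theta(\epsilon^{-2})$ |
| Any encoder and decoder, Laplace noise | $e^{-\epsilon/(d+2)+o(\epsilon)}$ |
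| Any $\epsilon$-LDP mechanism | $\Theta(e^{-2\epsilon/(d+2)})$ |

**Limitations.** We treat the MSE of one report under a known distribution. Theorem 4.9 leaves the subexponential factor of $\mathcal L_{\rm Lap}$ open. We do not claim that the factors $9$ and $n$ are optimal, and our codebooks can have size exponential in $\epsilon$.

## 6 Conclusion and Future Work

Local radii determine the optimal task-aware loss up to a universal constant. With Laplace noise, nonlinear encoders improve exponentially on linear ones, but reach only half of the optimal exponent. It remains to find a constant-factor formula for $\mathcal L_{\rm Lap}$ at every budget, and to treat other losses and approximate LDP.

## A Appendix

### A.1 Proof of Proposition 4.1

An encoder matrix $E$ has sensitivity $\Delta=2\max_{u\in\mathcal K}\|Eu\|_1$ and noise variance $2\Delta^2/\epsilon^2$. By linear least squares (Cheng et al., Proposition 4.1), its loss under the best linear decoder is
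$$\operatorname{Tr}\big(P^\top P(I+\epsilon^2E^\top E/(2\Delta^2))^{-1}\big).$$
Averaging over signs gives
$$\max_{u\in\mathcal E_A}\|Eu\|_1^2=\max_{s\in\{\pm1\}^Z}s^\top EAE^\top s\ge\operatorname{Tr}(AE^\top E),$$
with equality if $EAE^\top$ is diagonal.

For the lower bound, scale $E$ so that $\Delta=2$. Then $E^\top E$ is feasible for $F(A_1)$. For the upper bound, take $M$ optimal for $F(A_2)$ and set $E=OM^{1/2}$, where the orthogonal matrix $O$ makes $EA_2E^\top$ diagonal. Then $\Delta\le2$.

John's theorem (1948) gives, for the symmetric convex body $\mathcal K$, an $A$ with $\mathcal E_A\subseteq\mathcal K\subseteq\mathcal E_{nA}$. Finally, $F(nA)\le nF(A)$ because $(I+X/n)^{-1}\preceq n(I+X)^{-1}$ for $X\succeq0$. ∎

### A.2 Proof of Lemma 4.2

By privacy and Bayes' rule, for almost every $z$ the posterior has density $q/\mathbb Eq$ relative to the prior, for some $q$ with $1\le q\le e^\epsilon$. For any bounded function $\alpha$ of the record,
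$$\mathbb E\,q\,(\|y-c\|^2-\alpha)\ge V(c)-\mathbb E\alpha-(e^\epsilon-1)\,\mathbb E(\alpha-\|y-c\|^2)_+. \tag{3}$$
For $\alpha=r_\epsilon(c)^2$, the right side is zero by (2). ∎

### A.3 Proof of Lemma 4.3

Write $r=r_\epsilon$. Both sides of (2) are continuous, and the right side increases strictly with the radius, so $r$ is continuous. Equation (2) also gives $r(c)^2\ge e^{-\epsilon}V(c)\ge e^{-\epsilon}V$. Since $\mathbb EV(y)=2V$,
$$e^{-\epsilon}V\le\mathcal R(\epsilon). \tag{4}$$

Start with $c_0=\mathbb Ey$. At step $j\ge1$, call $v\in\mathcal Y$ *eligible* if $\operatorname{dist}(v,\{c_0,\dots,c_{j-1}\})\ge2r(v)$. Let $c_j$ be an eligible point of least radius, and put $r_j=r(c_j)$. By compactness the minimum exists and the process stops. Let $\mathcal C$ be the set of chosen points. Then $\operatorname{dist}(v,\mathcal C)<2r(v)$ on $\mathcal Y$.

The radii $r_1,r_2,\dots$ are nondecreasing, so the open balls $B(c_j,r_j)$, $j\ge1$, are disjoint. Also $V(c_j)\ge\|c_j-c_0\|^2\ge4r_j^2$, so (2) yields
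$$e^{-\epsilon}V(c_j)\le\tfrac43\,\mathbb E(r_j^2-\|y-c_j\|^2)_+\qquad(j\ge1).$$

Let $v\in\mathcal Y$ with $s=\|v-c_j\|<r_j$. If $v$ was eligible at step $j$, then $r(v)\ge r_j$. Otherwise the triangle inequality gives $2r_j\le s+2r(v)$. In both cases,
$$s^2+\tfrac43(r_j^2-s^2)=\tfrac13(2r_j-s)(2r_j+s)\le(2r_j-s)^2\le4r(v)^2.$$
Integrating inside and outside the balls gives
$$\mathbb E\operatorname{dist}(y,\mathcal C)^2+e^{-\epsilon}\sum_{j\ge1}V(c_j)\le4\,\mathbb Er(y)^2=8\,\mathcal R(\epsilon).$$
Adding (4) accounts for $c_0$. ∎

### A.4 Proof of Theorem 4.4

Given the report $z$, let $y'$ be an independent posterior copy of $y$. Lemma 4.2 with $c=y'$ gives
$$2\,\mathbb E\|y-\mathbb E[y\mid z]\|^2=\mathbb E\|y-y'\|^2\ge\mathbb Er_\epsilon(y')^2=2\mathcal R(\epsilon).$$
This proves both lower bounds.

For the upper bounds, quantize $y$ to its nearest point in a codebook $\mathcal C$. If every other codeword is decoded with probability at most $e^{-a}$, the loss is at most
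$$\mathbb E\operatorname{dist}(y,\mathcal C)^2+e^{-a}\sum_{c\in\mathcal C}V(c). \tag{5}$$
Randomized response outputs each wrong codeword with probability $1/(e^\epsilon+|\mathcal C|-1)$, so it permits $a=\epsilon$.

In (1), use $\epsilon/2$ times the one-hot vector and decode the largest coordinate. A given wrong codeword has probability at most
$$\Pr[W_1-W_2\ge\epsilon/2]=(1/2+\epsilon/8)e^{-\epsilon/2}=e^{-\epsilon'}.$$
Apply Lemma 4.3 with $\epsilon$ and with $\epsilon'>0$, respectively. ∎

### A.5 Proof of Proposition 4.5

Let $\bar\pi$ be a positive continuous extension of $\pi|_{\mathcal Y}$ to $\mathbb R^d$. Put $t=e^\epsilon-1$, and define $s(c)$ by
$$\frac{2\omega_d}{d+2}\,t\,\bar\pi(c)\,s(c)^{d+2}=V(c).$$
The claim is that $\mathcal L_{\rm LDP}\sim\mathbb Es(y)^2$. Let $\mathcal Y_\epsilon$ be the closed neighborhood of $\mathcal Y$ of radius $\max_{\mathcal Y}s$. It decreases to $\mathcal Y$. By uniform continuity, $\bar\pi$ and $s$ change by factors $1+o(1)$ over distances of this size. Fix $\zeta\in(0,1)$.

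*Lower bound.* Take $\alpha=(1-\zeta)s(y)^2$ in (3). We have $\int(a^2-\|v\|^2)_+dv=2\omega_da^{d+2}/(d+2)$. Hence, uniformly for $c\in\mathcal Y_\epsilon$,
$$t\,\mathbb E(\alpha-\|y-c\|^2)_+\le(1+o(1))(1-\zeta)^{1+d/2}V(c).$$
For other $c$ the left side vanishes. Since $\mathbb E\alpha\to0$, the right side of (3) is nonnegative for all $c$ once $\epsilon$ is large. Taking $c=\hat y$ and averaging over reports shows that the loss is at least $\mathbb E\alpha$.

*Upper bound.* Let $b(c)=(1+\zeta)/(t\omega_ds(c)^d)$ on $\mathcal Y_\epsilon$, and $b=0$ elsewhere. Then $\int b\to0$. Given $y$, release $\hat y$ with density
$$b(c)+\Big(1-\int b\Big)\frac{\mathbf 1[\|c-y\|\le s(y)]}{\omega_ds(y)^d}.$$
For large $\epsilon$ this lies between $b(c)$ and $e^\epsilon b(c)$, so the mechanism is $\epsilon$-LDP. Its loss is at most
$$\int b(c)V(c)\,dc+\frac d{d+2}\mathbb Es(y)^2=\Big(\frac{2(1+\zeta)+d}{d+2}+o(1)\Big)\mathbb Es(y)^2.$$
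Let $\zeta\to0$. ∎

### A.6 Proof of Lemma 4.6

Put $\eta(t)=1-e^{-|t|}$, $\kappa(t)=\int_0^t\eta$ for $t\ge0$, and $\gamma=2\log2-1=0.38629\ldots$

If $\psi$ works for $U-u_0$, then $s\mapsto u_0+\psi(s-2u_0)$ works for $U$. We may therefore assume that $u_0=0$ minimizes $\mathbb E\eta(U-u_0)$. Let
$$p=\mathbb E\eta(U),\qquad \delta=\mathbb E\eta(U-U').$$
Then $p\le\delta\le\mathbb E|U-U'|$. If $p=0$, the identity map works. Otherwise we use
$$\psi_\theta(s)=\tfrac12\big(s+\theta\operatorname{clip}(s)\big),\qquad \operatorname{clip}(s)=\max\{-T,\min\{s,T\}\},$$
with $\theta\in[0,1]$ and $T\ge4$ chosen in Step 3.

**Step 1: a pointwise inequality.** Let $a=\max\{u,u'\}$, $b=\min\{u,u'\}$, $\ell=a-b$ and $\sigma=a+b$. Define
$$\rho(\sigma)=\Pr[|\sigma+W|\le T],\qquad G(\theta)=2\log(1+\theta)-\theta,\qquad C_T=1.4T-1.5.$$
We claim that
$$D(u,u')+D(u',u)-\ell\le\gamma-\eta(\ell)-G(\theta)\rho(\sigma)+\theta C_T\,\eta(u)\eta(u'). \tag{6}$$

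Let $\Phi_\theta=2\,\mathbb E\operatorname{dist}(\psi_\theta(\sigma+W),[b,a])$. Since $|z-u|+|z-u'|=\ell+2\operatorname{dist}(z,[b,a])$, the left side of (6) equals
$$\Phi_\theta-2+2\log2-2\rho(\sigma)\log(1+\theta).$$
The function $\Phi_\theta$ is convex in $\theta$, and $\Phi_0=\mathbb E(|W|-\ell)_+=e^{-\ell}$. So it suffices to show
$$Y:=\Phi_1-e^{-\ell}-\rho(\sigma)\le C_T\,\eta(a)\eta(b). \tag{7}$$

By reflection assume $\sigma\ge0$, so that $a\ge0$. The function $\operatorname{soft}(z)=z-\operatorname{clip}(z)$ is nondecreasing and lies between $\min\{z,0\}$ and $\max\{z,0\}$. The function
$$h(z)=\psi_1^{-1}(z)-\sigma=z+\operatorname{soft}(z)-\sigma$$
has slope in $[1,2]$. For $0\le t\le\ell$,
$$h(a-t)\ge-t-b+\operatorname{soft}(b)\ge-t-b_+,\qquad h(b+t)\le t-a+\operatorname{soft}(a)\le t.$$
Thus the interval $\{|h|\le t+b_+\}$ has length at least $t$, starts at or before $a-t$, and ends at or after $b+t$. Its intersection with $[b,a]$ has length at least $t$. Hence
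$$\int_b^ae^{-|h|}\ge\int_0^\ell e^{-t-b_+}dt=e^{-b_+}\eta(\ell).$$

Write $h_-=\max\{-h,0\}$. Since $h(b)\le0$,
$$\Phi_1=2\int_{-\infty}^b\Pr[W<h(z)]\,dz+2\int_a^\infty\Pr[W>h(z)]\,dz=\int_{\mathbb R}e^{-|h|}-\int_b^ae^{-|h|}+2\int_a^\infty\eta(h_-).$$
Changing variables gives $\int_{\mathbb R}e^{-|h|}=2\,\mathbb E\psi_1'(\sigma+W)=1+\rho(\sigma)$. For $z\ge a$, we have both $h(z)\ge(z-a)-b$ and $h(z)\ge2(z-a)+\ell-T$. Therefore
$$Y\le\eta(b_+)\eta(\ell)+\min\{2\kappa(b_+),\ \kappa((T-\ell)_+)\}.$$

There are three cases.

- If $b\le0$, then $Y\le0$.
- If $0<b\le2$, use $\eta(\ell)\le\eta(a)$ and the fact that $\kappa/\eta^2=\sum_{j\ge2}\eta^{j-2}/j$ is increasing. They give $Y\le(1+2\kappa(2)/\eta(2)^2)\,\eta(a)\eta(b)\le4.04\,\eta(a)\eta(b)$.
- If $b>2$, note that for $\ell\le4$ convexity gives $\kappa(4-\ell)\le3.02-0.75\ell$, while $\eta(\ell)\le0.035+0.75\ell$. Hence $\eta(\ell)+\kappa((4-\ell)_+)\le3.055$ for all $\ell$. As $\kappa'\le1$, we get $Y\le T-0.945\le C_T\eta(2)^2\le C_T\eta(a)\eta(b)$.

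This proves (7), and hence (6).

**Step 2: averaging.** By (6), part (a) follows from
$$\gamma-\delta-G(\theta)\,\mathbb E\rho(U+U')+\theta C_Tp^2\le0. \tag{8}$$
If $p>0.387$, take $\theta=0$ and $T=4$. Then (8) holds because $\delta\ge p>\gamma$.

Otherwise put
$$\lambda=1-2p,\qquad j(u)=\min\{1,e^{-|u|}/\lambda\},\qquad \tau=1-\mathbb Ej(U).$$
By the choice of origin and the subadditivity of $\eta$, every $u$ satisfies
$$\mathbb E\eta(u-U')\ge\max\{p,\eta(u)-p\}=p+\lambda(1-j(u)).$$
Thus $\delta\ge p+\lambda\tau$.

The function $\rho$ is even, decreases on $[0,\infty)$, and satisfies $\rho(\sigma+t)\ge e^{-|t|}\rho(\sigma)$. With $\sigma_0=-2\log\lambda$, it follows that
$$\rho(u+u')\ge\rho(\sigma_0)\min\{1,e^{\sigma_0-|u+u'|}\}\ge\rho(\sigma_0)j(u)j(u').$$
Also $\rho(\sigma_0)\ge1-e^{-T}\cosh\sigma_0$, because $\Pr[W>t]\le e^{-t}/2$ for every real $t$. Set
$$H=G(\theta)\Big(1-e^{-T}\,\frac{\lambda^2+\lambda^{-2}}2\Big),$$
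which is nonnegative for all the choices below. Then
$$\delta+G(\theta)\,\mathbb E\rho(U+U')\ge p+\lambda\tau+H(1-\tau)^2\ge p+\min\{\lambda/2,H\},$$
since $2\tau+(1-\tau)^2\ge1$. So (8) follows from the two inequalities
$$\text{(I)}\quad\theta C_Tp^2\le\tfrac12-\gamma=0.1137\ldots,\qquad\qquad\text{(II)}\quad H-\gamma+p-\theta C_Tp^2\ge0.$$

**Step 3: choice of parameters.** For $p\le0.16$, take $\theta=1$ and $T=\max\{4,2\log(1/p)\}$. Then $C_Tp\le0.66$, because $C_Te^{-T/2}$ decreases for $T\ge4$. This gives (I). Also $e^{-T}\le p^2$, so $H\ge\gamma(1-1.32p^2)\ge\gamma-0.09p$. This gives (II).

For $0.16<p\le0.387$, take $T=4$ and choose $\theta$ from the table. For fixed $\theta$, the left side of (I) increases with $p$, and the left side of (II) is concave in $p$. It is therefore enough to evaluate them at the endpoints.

| Range of $p$ | $\theta$ | (I), right end | (II), left end | (II), right end |
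|---|---|---|---|---|
| $[0.16,0.24]$ | $0.45$ | $<0.107$ | $>0.012$ | $>0.029$ |
| $[0.24,0.29]$ | $0.32$ | $<0.111$ | $>0.004$ | $>0.015$ |
| $[0.29,0.33]$ | $0.25$ | $<0.112$ | $>0.003$ | $>0.012$ |
| $[0.33,0.387]$ | $0.18$ | $<0.111$ | $>0.002$ | $>0.013$ |

This proves (a).

**Step 4: part (b).** As a function of $w$, $\Lambda$ is a $2$-Lipschitz function plus a term in $[0,\log2]$. Its variance is thus universally bounded, which settles the case $p>0.16$.

Let $p\le0.16$, so that $\theta=1$ and $e^{-T}\le p^2$. The event $\max\{|U|,|U'|\}>1$ has probability at most $2p/\eta(1)$ and contributes $O(p)$. If $|u|,|u'|\le1$ and $S=u+u'+W$, then
$$|\Lambda|\le|u'|+(1+|S|-T)\,\mathbf 1[|S|>T].$$
Its second moment is $O(u'^2+e^{-T})=O(\eta(u')+p)$. The total is $O(p)$, and $p\le\mathbb E|U-U'|$.

**Step 5: part (c).** Let $\Delta=|u'-u''|$ and fix $w$. The functions $\chi_1(u)=\psi(u+u'+w)-u$ and $\chi_2(u)=\psi(u+u''+w)-u$ have slopes in $[-1/2,0]$ and differ by at most $\Delta$. Almost everywhere,
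$$\big||\chi_1|'-|\chi_2|'\big|\le|\chi_1'-\chi_2'|+2|\chi_1'|\,\mathbf 1[|\chi_1|\le\Delta].$$
The first term integrates to at most $\Delta$, because $\psi'$ has total variation at most $1$. The second integrates to at most $4\Delta$, because $\chi_1$ is monotone.

The remaining nonconstant part of $D(u,u')$ is $-\log(1+\theta)\rho(u+u')$. Here $\rho'$ is a difference of two Laplace densities, so it is bounded by $1/2$ and has total variation at most $2$. Consequently $\partial_uD(\cdot,u')-\partial_uD(\cdot,u'')$ has $L^1$ norm at most $7\Delta$ and supremum norm at most $2$. This proves (c). ∎

### A.7 Proof of Corollary 4.7

Let $x,x'$ be i.i.d. Apply Lemma 4.6 to each coordinate of $\phi(x)$, and let $\Psi$ act coordinatewise by the resulting maps. Given $x$, the vector $R=\Psi(\phi(x)+\phi(x')+W)$ is an invertible function of $\phi(x')+W$. Therefore
$$I(x';\phi(x')+W)=I(x';R\mid x)\le\mathbb E\,\mathrm{KL}(q_{x,x'}\,\|\,p_x)\le\tfrac12\mathbb E\|\phi(x)-\phi(x')\|_1\le\epsilon/2.$$

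For sharpness, take $\lfloor e^{(1/2-\zeta)\epsilon}\rfloor$ equally likely inputs. The one-hot scheme of A.4 has error probability tending to zero. By Fano's inequality it carries $(1/2-\zeta-o(1))\epsilon$ nats. ∎

### A.8 Proof of Lemma 4.8

Put $\beta=(\zeta^2/6)^2$ and $\xi=\beta\zeta^2/32$.

**Step 1: choice of $\nu$.** Fix $x_0\in\mathcal X$, and define $v(x)\in L^2(\{1,\dots,Z\}\times\mathbb R)$ by
$$v(x)(i,t)=\epsilon^{-1/2}\big(\mathbf 1[t<\phi_i(x)]-\mathbf 1[t<\phi_i(x_0)]\big).$$
By (1), the image of $v$ has diameter at most $1$.

Start with $\nu=\mu$. Suppose that $X=\langle v-\mathbb E_\nu v,e\rangle$ has variance greater than $\xi$ for some unit vector $e$. Since $|X|\le1$ and $\mathbb EX=0$, we have $\mathbb E|X|>\xi$, and both $\{X>0\}$ and $\{X\le0\}$ have probability greater than $\xi/2$. The variance between these two classes is at least $(\mathbb E|X|)^2>\xi^2$. Conditioning on one of them therefore lowers $\mathbb E\|v-\mathbb Ev\|^2$ by at least $\xi^2$. Replace $\nu$ by that conditional measure and repeat.

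The process stops within $\xi^{-2}$ steps, so $\nu\le C_\zeta\mu$ with $C_\zeta=(2/\xi)^{1/\xi^2}$. For Lipschitz functions $h_i$ with $h_i'\in L^2$, the sum $\sum_ih_i(\phi_i(x))$ equals $\sqrt\epsilon\,\langle v(x),(h_i')_i\rangle$ plus a constant. Hence
$$\operatorname{Var}_\nu\Big(\sum_ih_i(\phi_i(x))\Big)\le\xi\epsilon\sum_i\int(h_i')^2. \tag{9}$$

**Step 2: the log-likelihood ratio is nearly additive.** Apply Lemma 4.6 to each $\phi_i(x)$ under $\nu$, and let $\Psi$ act coordinatewise. Then
$$\Lambda_{x,x'}:=\log\frac{q_{x,x'}(R)}{p_x(R)}=\sum_i\Lambda_i(\phi_i(x),\phi_i(x'),W_i).$$
Let $D(x,x')\ge0$ be its mean over $W$. By part (a), $\bar D=\mathbb ED(x,x')\le\epsilon/2$. Put $A(x)=\mathbb E_{x'}D(x,x')$ and $B(x')=\mathbb E_xD(x,x')$, and define $N$ by
$$D(x,x')=A(x)+B(x')-\bar D+N(x,x').$$
The function $N$ has mean zero in each argument. With $x''$ a third independent sample, (9) and part (c) give
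$$2\,\mathbb EN^2=\mathbb E_{x',x''}\operatorname{Var}_x\big(D(x,x')-D(x,x'')\big)\le14\xi\epsilon^2.$$
By part (b) and the independence of the $W_i$, we have $\mathbb E(\Lambda_{x,x'}-D(x,x'))^2\le C_0\epsilon$. The two errors are orthogonal. Thus, for $\epsilon\ge\epsilon_0:=C_0/\xi$,
$$\mathbb E\big(\Lambda_{x,x'}-A(x)-B(x')+\bar D\big)^2\le8\xi\epsilon^2. \tag{10}$$

**Step 3: balancing the two ratios.** The functions $A$ and $B$ are nonnegative with mean $\bar D$. By Markov's inequality, $A(x)+B(x)\le2\bar D+\zeta\epsilon$ with probability at least $\zeta/2$. On this event $A(x)\in[0,2\epsilon]$. Cover this range by at most $3/\zeta$ intervals of length $\zeta\epsilon$. One of them determines a subevent $\mathcal G$ with $\nu(\mathcal G)\ge\zeta^2/6$. For $x,x'\in\mathcal G$,
$$A(x)+B(x')-\bar D\le A(x')+B(x')+\zeta\epsilon-\bar D\le(1/2+2\zeta)\epsilon,$$
and the same holds with $x$ and $x'$ exchanged.

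Both samples lie in $\mathcal G$ with probability at least $\beta$. For each ordering, the error in (10) exceeds $\zeta\epsilon$ with probability at most $8\xi/\zeta^2=\beta/4$. So with probability at least $\beta/2$, both $\Lambda_{x,x'}$ and $\Lambda_{x',x}$ are at most $(1/2+3\zeta)\epsilon$. Since $R$ and $q_{x,x'}$ are symmetric in $x,x'$, this is the claim. ∎

### A.9 Proof of Theorem 4.9

**Upper bounds.** Use a cover of radius $s$ as the codebook in (5). The loss is $O(s^2+e^{-a}s^{-d})$. Choose $s=e^{-a/(d+2)}$, with $a=\epsilon$ for randomized response and $a=\epsilon'$ for Laplace noise.

**Lower bound for all mechanisms.** Let $\mu$ be as in condition 1. Under $\mu$, the task output has variance $V_\mu>0$. By (2), each local radius $r$ for $\mu$ satisfies $V_\mu\le r^2+Ce^\epsilon r^{d+2}$, so $r^2=\Omega(e^{-2\epsilon/(d+2)})$. Apply Theorem 4.4 to $\mu$ and use $\mu\le C\mathcal D_x$.

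**Lower bound for Laplace noise.** Fix $\zeta\in(0,1)$ and $\epsilon\ge\epsilon_0$. Let an encoder $\phi$ and decoder $g$ have finite loss $L$. By Jensen's inequality we may take $g$ deterministic, and $L>0$ by Theorem 4.4.

Apply Lemma 4.8 to $\mu$, and set $C_1=CC_\zeta$. Under $\nu$, the loss is at most $C_1L$, and $y$ lies in any given ball of radius $s$ with probability at most $C_1s^d$. Choose $a$ and $s$ by
$$C_1(2a)^d=\beta/8,\qquad s^2=16C_1L/\beta.$$
The constants $a,\beta,C_1$ do not depend on $\epsilon$, $Z$, $\phi$ or $g$.

Write $y'=f(x')$. The vector $\Psi^{-1}(R)-\phi(x)=\phi(x')+W$ is a genuine report of $x'$. By Markov's inequality,
$$\big\|y'-g\big(\Psi^{-1}(R)-\phi(x)\big)\big\|\le s \tag{11}$$
fails with probability at most $\beta/16$. The same is true with $x$ and $x'$ exchanged. Also $\|y-y'\|\ge2a$ fails with probability at most $\beta/8$. These three events and the event of Lemma 4.8 therefore hold together with probability at least $\beta/4$.

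On their intersection, $g(R)$ is at distance at least $a$ from $y$ or from $y'$. By symmetry, with probability at least $\beta/8$ we have (11) together with
$$\|g(R)-y\|\ge a,\qquad q_{x,x'}(R)\le e^{(1/2+3\zeta)\epsilon}p_x(R).$$

Write this probability as an integral against $q_{x,x'}(z)\,dz\,\nu(dx)\,\nu(dx')$. Bound $q_{x,x'}$ by the last inequality, and integrate over $x'$ first. For fixed $x$ and $z$, condition (11) confines $y'$ to a single ball of radius $s$. Hence
$$\frac\beta8\le e^{(1/2+3\zeta)\epsilon}\,C_1s^d\iint\mathbf 1[\|g(z)-f(x)\|\ge a]\,p_x(z)\,dz\,\nu(dx)\le e^{(1/2+3\zeta)\epsilon}\,C_1s^d\,\frac{C_1L}{a^2}.$$
Substituting the value of $s$ gives
$$L\ge c_\zeta\exp\Big(-\frac{(1+6\zeta)\epsilon}{d+2}\Big),$$
where $c_\zeta>0$ depends only on $\zeta$, $C$ and $d$. Since $\zeta$ is arbitrary, the theorem follows. ∎
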